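# How few observations can be held out? The condition number of the design-free variance matrix estimator in Gaussian samples

Claude

*Autonomous unpublished manuscript*

**Summary.** The estimator of Abadir, Distaso and Žikeš computes eigenvectors from $m$ of the $n$ observations, re-estimates the eigenvalues from the other $d=n-m$, and averages over splits of the sample. We ask how small $d$ can be before it stops being well conditioned. We answer this for Gaussian samples of dimension $k$, when the population eigenvalues are bounded away from zero and infinity and $k/n$ is bounded away from zero, one and infinity. With one split, the condition number is $k^{2/(d-1)}$ up to powers of $\log k$, and it is bounded exactly when $d$ is at least of order $\log k$. With $\log k$ or more splits, it is $k^{4/(d(d+3))}$ up to powers of $\log k$, and it is bounded exactly when $d$ is at least of order $\sqrt{\log k}$. Further averaging improves neither the exponent nor the threshold. The obstruction is a cluster of $d+1$ sample eigenvalues, which spoils all splits at once.

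**Keywords:** Variance matrices, condition number, sample splitting, U-statistics, eigenvalue clusters, Wishart distribution.

## 1 Introduction

An estimated variance matrix is often inverted, so its condition number matters as well as its distance from the truth. Shrinkage (Ledoit and Wolf, 2012) and explicit constraints (Won, Lim, Kim and Rajaratnam, 2013) are two ways to control it. Abadir, Distaso and Žikeš (2014), henceforth ADZ, control it by splitting the sample. They measure the variance along each eigenvector of one subsample on the observations held out from it, and they average the results over splits. Their analysis of the condition number has fixed dimension and two growing subsamples. Their simulations indicate that averaging helps, and that a few splits deliver most of the gain.

One line of later work concerns the accuracy of such estimators when $k$ is proportional to $n$. Lam (2016) studies efficiency with a hold-out size that grows as a power of $n$. Lamrani, Bongiorno and Potters (2025) and Lamrani, Collins and Bouchaud (2025) compute the Frobenius error of a single split. These results favour a hold-out that is small relative to $n$. They concern error averaged over the spectrum, whereas a single bad eigenvalue ruins the condition number.

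A second line concerns the smallest hold-outs. The closest work to ours is Bartz (2016). He shows numerically that leave-one-out variance estimates are badly distorted where two sample eigenvalues nearly coincide. He recommends larger folds and isotonic regression, and leaves the theory open.

A third line, in random matrix theory, supplies related tools. Ledoit and Péché (2011) and Lin and Pan (2024) describe the population variance along sample eigenvectors. Ben Arous and Bourgade (2013) and Feng, Tian and Wei (2019) find the smallest eigenvalue gaps of classical ensembles. Bourgade, Mody and Pain (2022) obtain sub-Gaussian local laws for $\beta$-ensembles. None of these treats an average over dependent splits.

In this paper we ask how many observations must be held out for the ADZ estimator to be well conditioned, and how much averaging reduces that number. For Gaussian samples, with a well-conditioned population matrix and $k/n$ bounded away from zero, one and infinity, the number has order $\log k$ for one split and $\sqrt{\log k}$ after averaging. We also find the exact exponent with which the condition number grows for smaller hold-outs. To our knowledge, neither the square-root threshold nor its exponent has been identified before.

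The results need no limiting population spectrum and no regularity of its spectral edges. Our estimates of the sample spectrum come instead from splitting the sample once more inside the proof. This use of independent held-out projections follows an idea of Erdős, Schlein and Yau (2010).

Section 2 gives the setup and the results. Section 3 draws their implications for the choice of splits, and Section 4 concludes. The proofs are in the Appendix.

## 2 The condition number

We first describe the estimator and the mechanism behind the results. We then treat a single split and the average over splits.

### 2.1 The setup and the main idea

Let $x_1,\dots,x_n$ be i.i.d. with $k\times k$ variance matrix $\Sigma$, and let $\widehat\Sigma=\widehat P\widehat\Lambda\widehat P'$ be the sample variance matrix. A split holds out a set $J$ of $d=n-m$ observations, where $2\le d\le n-2$. Let $\widehat\Sigma_1$ and $\widehat\Sigma_2$ be the sample variance matrices of the $m$ retained and the $d$ held-out observations. Each is de-meaned by its own mean and divided by its own sample size.

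Let $v_1,\dots,v_k$ be the eigenvectors of $\widehat\Sigma_1$, in decreasing order of eigenvalue. The ADZ estimator based on splits $J_1,\dots,J_S$ is

$$
\widetilde\Sigma_{m,S}=\widehat P\operatorname{diag}(\widetilde\lambda_1,\dots,\widetilde\lambda_k)\widehat P',
\qquad
\widetilde\lambda_i=\frac1S\sum_{s=1}^S\widetilde\lambda_{i,J_s},
\qquad
\widetilde\lambda_{i,J}=v_i'\widehat\Sigma_2v_i .
$$

Its condition number is $\widetilde c_S=\max_i\widetilde\lambda_i/\min_i\widetilde\lambda_i$.

The splits are either drawn uniformly, independently of each other and of the data, or they are all $S=\binom nm$ possible splits. If $\widehat\Sigma_1$ is singular, a basis of its null space is not determined. We then replace the corresponding $\widetilde\lambda_{i,J}$ by their mean, which does not depend on the basis.

**Assumption 1.** The observations are Gaussian. For a fixed $\tau\in(0,1)$, the eigenvalues of $\Sigma$ and the ratio $k/n$ lie in $[\tau,1/\tau]$, and $|k/n-1|\ge\tau$.

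Limits are taken as $n\to\infty$, with $k,\Sigma,d,S$ depending on $n$. We write "whp" for "with probability tending to one". The positive constants $c,C$ depend only on $\tau$ and may change from line to line.

Put $A=n\widehat\Sigma$ and $r=\min(k,n-1)$. Let $\ell_1>\dots>\ell_r$ be the positive eigenvalues of $A$, and set $\ell_j=0$ for $j>r$. Each split gives a decomposition

$$A=m\widehat\Sigma_1+ZZ',$$

where $Z$ has $d$ independent $\mathrm N(0,\Sigma)$ columns and is independent of $\widehat\Sigma_1$. The first $d-1$ columns are contrasts within $J$. The last is the contrast between the two subsample means.

Let $\mu_i$ be the $i$th eigenvalue of $m\widehat\Sigma_1$. Put $w=Z'v_i$, and let $w^-$ be $w$ without its last element. For $\mu_i>0$,

$$
\ell_{i+d}\le\mu_i\le\ell_i,\qquad (A-\mu_iI)v_i=Zw,\qquad \widetilde\lambda_{i,J}=|w^-|^2/d. \tag{1}
$$

The intuition comes from (1). For one split, $\widetilde\lambda_{i,J}$ is small when $d-1$ Gaussian variables happen to be small. Averaging removes such accidents.

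Suppose, however, that $\ell_i,\dots,\ell_{i+d}$ lie in an interval of length $\rho$. Then $\mu_i$ lies in that interval for every split, and the second relation in (1) typically forces $|w|$ to be at most of order $\rho$. Averaging cannot remove this effect. Making $d+1$ eigenvalues of a real symmetric matrix coincide imposes $d(d+3)/2$ constraints (von Neumann and Wigner, 1929). Thus averaging replaces an accident involving about $d$ variables by one involving about $d^2/2$.

### 2.2 One split and the average over splits

The result for one split is elementary and serves as a benchmark.

**Proposition 1.** *Under Assumption 1, whp*

$$(\log k)^{-C}\,k^{2/(d-1)}\le\widetilde c_1\le(\log k)^{C}\,k^{2/(d-1)} .$$

*Moreover, $\widetilde c_1=O_p(1)$ if and only if $\liminf d/\log k>0$.*

For the average, we need the width of the tightest cluster of $p$ sample eigenvalues. Define

$$\rho_p=\min_{i\le r-p+1}(\ell_i-\ell_{i+p-1}),\qquad \alpha_p=\frac{p(p+1)}2-1 .$$

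On the scale of $A$, the average spacing between positive eigenvalues has order one.

**Proposition 2.** *Under Assumption 1, if $2\le p\le3(\log n)^2$, then whp*

$$(\log n)^{-C}n^{-1/\alpha_p}\le\rho_p\le Cp\left(\frac{\log n}{n}\right)^{1/\alpha_p}.$$

Since $\alpha_{d+1}=d(d+3)/2$, the intuition above suggests an exponent for the averaged estimator. The next result confirms it, and shows that no other feature of the sample produces a larger one.

**Proposition 3.** *Under Assumption 1, if $S\ge\log k$, then whp*

$$(\log k)^{-C}\,k^{4/(d(d+3))}\le\widetilde c_S\le(\log k)^{C}\,k^{4/(d(d+3))}.$$

*The lower bound holds for every $S$.*

The logarithmic factors prevent Proposition 3 from deciding when the condition number is bounded. This is settled separately.

**Proposition 4.** *Let Assumption 1 hold.*

1. *If $d\min(S,d)\ge\theta\log k$ for a fixed $\theta>0$, then whp all eigenvalues of $\widetilde\Sigma_{m,S}$ lie between two positive constants depending only on $\tau$ and $\theta$.*
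2. *If $d/\sqrt{\log k}\to0$, then $\widetilde c_S\to\infty$ in probability, whatever $S$ is.*

*In particular, if $S\ge\sqrt{\log k}$, then $\widetilde c_S=O_p(1)$ if and only if $\liminf d/\sqrt{\log k}>0$.*

## 3 Implications for the choice of splits

Table 1 compares the exponents in Propositions 1 and 3. Its entries are theoretical, and we report no simulations.

**Table 1: Exponent of $k$ in the condition number, under Assumption 1.**

| Observations held out | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| One split | 2 | 1 | 2/3 | 1/2 | 2/9 |
| At least $\log k$ splits | 2/5 | 2/9 | 1/7 | 1/10 | 2/65 |

First, the requirement $n-m\to\infty$ from fixed-dimensional theory is not enough when $k$ is proportional to $n$. If $k/n\le1-\tau$, the ordinary sample variance matrix has a bounded condition number. With $d=o(\sqrt{\log k})$, the split estimator is then worse conditioned than the matrix it replaces. Since this happens for Gaussian samples, no distribution-free guarantee can cover such hold-outs.

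Second, few splits are needed. When $d$ has the critical order $\sqrt{\log k}$, a number of splits of the same order already gives a bounded condition number. This agrees with the quick gains from averaging that ADZ report.

Third, under Assumption 1, conditioning places almost no restriction on $m$. Any hold-out growing as a power of $n$ is far above the threshold, so $m$ can be chosen for accuracy. The propositions themselves make no claim about accuracy.

## 4 Conclusion

For Gaussian samples under Assumption 1, averaging over splits reduces the hold-out needed for good conditioning from order $\log k$ to order $\sqrt{\log k}$. Below that order, clusters of sample eigenvalues defeat any amount of averaging, and they determine the exponent $4/(d(d+3))$.

The proofs use normality through the rotation invariance of the sample across observations. We have not treated other distributions or the case $k/n\to1$. We have also shown that $dS$ must be at least of order $\log k$ only when $S=1$.

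## Appendix: Proofs

### Preliminaries

Throughout, $n$ is large and $\nu=n-1$. We write $\|\cdot\|$ for the operator norm and $a\asymp b$ for $cb\le a\le Cb$. The smallest of the $\min(a,b)$ singular values of an $a\times b$ matrix is denoted by $s_{\min}$.

We use three standard facts. In the first two, $\Gamma$ is an $a\times b$ standard Gaussian matrix with $a\ge b$.

- **(G1)** Its singular values lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(G2)** If $b\ge2$, then $\Pr\{s_{\min}(\Gamma)\le t(a-b+1)/(e\sqrt a)\}\le t^{a-b+1}$ (Chen and Dongarra, 2005; see Halko, Martinsson and Tropp, 2011, Proposition A.3).
- **(G3)** For a standard Gaussian vector $\gamma$ and symmetric $B$, we have $\mathrm E e^{t(\gamma'B\gamma-\operatorname{tr}B)}\le e^{2t^2\|B\|_F^2}$ when $|t|\le1/(4\|B\|)$.

By (G1), there is an integer $C_0$ such that the event

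$$\mathcal E_0=\{n/C_0\le\ell_r\le\ell_1\le C_0n\}$$

holds whp.

*Easy cases.* Given the retained observations, $d\widetilde\lambda_{i,J}$ is a $\chi^2_{d-1}$ variable times a number in $[\tau,1/\tau]$, or an average of such variables. By Jensen's inequality, the two-sided Chernoff bounds survive averaging over splits. Hence, if $d>(\log n)^2$, all $\widetilde\lambda_i$ lie in $[c,C]$ whp, and Propositions 1, 3 and 4 hold. From now on, $d\le(\log n)^2$.

Now $\widehat\Sigma_1$ is singular only if $k>\nu$, and its null space then has dimension at least $\tau n$. The same argument, with at least $\tau n$ degrees of freedom, puts the common null-space value in $[c,C]$ whp. It also gives

$$c\le k^{-1}\sum_i\widetilde\lambda_i\le C\quad\text{whp}. \tag{2}$$

It remains to study the ranks $i\le r_1:=\min(k,\nu-d)$.

*Conditioning on $A$.* Choose an orthonormal basis of the vectors in $\mathbb R^n$ that sum to zero. It transforms the data into a $k\times\nu$ matrix $Y$ with independent $\mathrm N(0,\Sigma)$ columns and $A=YY'$. Split $s$ has $Z_s=YH_s$, where $H_s$ is a $\nu\times d$ matrix of orthonormal contrasts.

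We may replace $Y$ by $YO$, with $O$ independent and uniform on $SO(\nu)$. This changes neither $A$ nor the law of $Y$. Write $\Pr_A$ and $\mathrm E_A$ for conditioning on $A$, and let $u_j$ be the eigenvectors of $A$. Under $\Pr_A$, any one split has

$$u_j'Z=\sqrt{\ell_j}\,h_j'\qquad(j\le r),$$

where the $h_j'$ are rows of a uniform $\nu\times d$ matrix $H$ with orthonormal columns.

Write $H=\Gamma(\Gamma'\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. For a set $\mathcal I\subset\{1,\dots,r\}$, let $Z_{\mathcal I}$ have rows $u_j'Z$, $j\in\mathcal I$, and let $\Gamma_{\mathcal I}$ consist of the corresponding rows of $\Gamma$. By (G1), on $\mathcal E_0$,

$$s_{\min}(Z_{\mathcal I})\ge c\,s_{\min}(\Gamma_{\mathcal I})\quad\text{for all }\mathcal I, \tag{3}$$

except with $\Pr_A$-probability at most $2e^{-\nu/2}$.

By (1), the vector $Z_{\mathcal I}w$ has elements $(\ell_j-\mu_i)u_j'v_i$. Consequently,

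$$|w|\le\rho/s_{\min}(Z_{\mathcal I})\quad\text{if }|\mathcal I|\ge d\text{ and }|\ell_j-\mu_i|\le\rho\text{ for all }j\in\mathcal I. \tag{4}$$

An *auxiliary split of size $h$* takes $Z$ to be the first $h$ columns of $Y$, and defines $\mu_j,v_j$ from $A-ZZ'$. The interlacing and eigenvector relations in (1), and the statements above, hold for it with $h$ in place of $d$.

The first lemma shows that, given $A$, the splits concentrate as if they were independent. Put $S_*=\min(S,\log k)$.

**Lemma 1.** *Whp the chosen splits have the following property. For every $A$ and every bounded measurable function $\psi$ of $Z$, which may depend on $A$,*

$$\Pr\nolimits_A\left\{\frac1S\sum_s\psi(Z_s)\ge\log\mathrm E_Ae^{\psi(Z)}+\frac{12\log n}{S_*}\right\}\le n^{-3}. \tag{5}$$

*In particular, suppose that each split fails a given condition with $\Pr_A$-probability at most $e^{-M}$, where $M\ge2+24\log n/S_*$. Then at least half of the splits satisfy it, except with $\Pr_A$-probability $n^{-3}$.*

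**Proof.** Let $b$ be the largest number of hold-out sets containing any one observation. For complete averaging, $S/b=n/d$. Random splits are whp disjoint if $S\le(\log n)^3$. For larger $S$, binomial tail bounds give $b\le C(\log n+Sd/n)$ whp. In each case, $S/b\ge S_*$.

Let $M_n$ be the de-meaning matrix and $D_J$ the coordinate projection on $J$. The projection on the $d$ contrasts of $J$ is at most $\frac n{n-d}M_nD_JM_n$. Hence $\|\sum_sH_sH_s'\|\le2b$.

Put $\beta=1/(4b)$. If $f_s$ is positive and depends on $O$ only through $OH_s$, then

$$\int\prod_sf_s^{\beta}\,dO\le\prod_s\left(\int f_s\,dO\right)^{\beta}. \tag{6}$$

This is a Brascamp–Lieb inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey (2011). We recall its proof.

Let $\phi_s$ be the logarithm of the heat flow of $f_s$ on $SO(\nu)$ at time $t$. Identify gradients with skew-symmetric matrices. The flow preserves the invariance of $f_s$, so $\nabla\phi_s$ lies in the range of the projection $\pi_sD=D-Q_sDQ_s$, where $Q_s=I-H_sH_s'$. Since $\|\pi_sD\|_F^2\le2\|DH_s\|_F^2$, we have $\beta\sum_s\|\pi_sD\|_F^2\le\|D\|_F^2$.

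Cauchy–Schwarz now gives $\|\beta\sum_s\nabla\phi_s\|_F^2\le\beta\sum_s\|\nabla\phi_s\|_F^2$. Integrating by parts,

$$\frac{d}{dt}\int e^{\beta\sum\phi_s}=\int e^{\beta\sum\phi_s}\Big(\beta\sum_s\|\nabla\phi_s\|_F^2-\Big\|\beta\sum_s\nabla\phi_s\Big\|_F^2\Big)\ge0 .$$

Comparing $t\downarrow0$ with $t\to\infty$ proves (6).

Apply (6) with $f_s=e^{\psi(YOH_s)}$ and use Markov's inequality to obtain (5). For the last claim, take $\psi$ to be $M$ times the indicator of failure, so that $\mathrm E_Ae^\psi\le2$. □

We henceforth condition on splits with this property.

### Estimates of the sample spectrum

Let $\xi_-=0$ if $k<\nu$, and $\xi_-=\lfloor n/C_0\rfloor$ otherwise. Let $\mathcal D$ be the set of $z=\xi+\mathrm i\eta$ with $\xi_-\le\xi\le C_0n$ and $0<\eta\le2C_0n$. Define

$$
g(z)=1-\frac1\nu\sum_{j\le r}\frac{\ell_j}{\ell_j-z},\qquad
N(z)=\sum_{j\le k}\frac{\eta^2}{|\ell_j-z|^2},\qquad
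T(z)=I-Z'(A-z)^{-1}Z .
$$

Thus $N(z)$ is a smoothed count of the eigenvalues within $\eta$ of $\xi$. On $\mathcal E_0$, for $z\in\mathcal D$,

$$-\operatorname{Im}g(z)\asymp N(z)/\eta,\qquad |g'(z)|\le|\operatorname{Im}g(z)|/\eta. \tag{7}$$

When $k>\nu$, the zero eigenvalues contribute at most $C\eta^2/n$ to $N(z)$ and the positive ones at least $c\eta^2/n$, so they do not affect (7).

The resolvent identity gives $T(z)^{-1}=I+Z'(A-ZZ'-z)^{-1}Z$. Therefore

$$\operatorname{Im}T(z)^{-1}=\sum_{j\le k}\frac{\eta}{|\mu_j-z|^2}(Z'v_j)(Z'v_j)'. \tag{8}$$

Put $\Delta(z)=\min_{j\le r}|\ell_j-z|$ and $F(z)^2=\sum_{j\le r}|\ell_j-z|^{-2}$. On $\mathcal E_0$,

$$\Pr\nolimits_A\{\|T(z)-g(z)I\|>t\}\le C^d\exp\big[-c\min\{t^2/F(z)^2,\ t\Delta(z)\}\big]. \tag{9}$$

To see this, write $T-gI=-H'B_0H$. Here $B_0$ is the traceless part of the $\nu\times\nu$ matrix $\operatorname{diag}(\ell_j/(\ell_j-z))$. It satisfies $\|B_0\|_F\le CnF$ and $\|B_0\|\le Cn/\Delta$. Treat its real and imaginary parts separately.

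For a fixed unit vector $y$, the vector $Hy$ has the law of $\gamma/|\gamma|$. The length and direction of $\gamma$ are independent, and $\mathrm E|\gamma|^2=\nu$. By Jensen's inequality, the moment generating function of $\nu y'H'B_0Hy$ is therefore at most that of $\gamma'B_0\gamma$. Now use (G3) and a $1/4$-net of at most $9^d$ unit vectors.

**Lemma 2.** *There are constants $c_1,C_1>0$ such that, with $\eta_0=C_1\sqrt{\log n}$, the following event $\mathcal E$ holds whp: $\mathcal E_0$ holds, and $c_1\le|g(z)|\le1/c_1$ for all $z\in\mathcal D$ with $\eta\ge\eta_0$.*

**Proof.** Fix $z\in\mathcal D$ and take an auxiliary split of size $h=\lceil C_2\sqrt{\log n}\rceil$. For constants $K\ge4$ and $c_2$ chosen below, let

$$\mathcal B=\mathcal E_0\cap\{N(z)\ge Kh\}\cap\{|g(z)|\notin[c_2,1/c_2]\}.$$

This event depends only on $A$. Apply (9) with $t=|\operatorname{Im}g|/4$. By (7) and $F^2\le N/\eta^2$, the bound is at most $C^he^{-cN}$. On $\mathcal B$, this is at most $1/2$ if $K$ is large.

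When $\|T-gI\|\le t$, the singular values of $T$ are comparable to $|g|$, and the eigenvalues of $-\operatorname{Im}T$ are comparable to $|\operatorname{Im}g|$. Since $\operatorname{Im}T^{-1}=T^{-1}(-\operatorname{Im}T)(T^{-1})^*$, we then have

$$R:=\eta\operatorname{tr}\operatorname{Im}T^{-1}\asymp hN(z)/|g(z)|^2. \tag{10}$$

On the other hand, (8) gives $R=\sum_jb_j|Z'v_j|^2$, where $b_j=\eta^2/|\mu_j-z|^2\in[0,1]$. Put $N_1=\sum_jb_j$. Interlacing gives $|N_1-N|\le2h$, because the function $x\mapsto\eta^2/|x-z|^2$ has total variation two.

The matrix $Z$ is independent of the $\mu_j$ and $v_j$. Hence (G3) yields

$$\Pr\{N_1\ge h,\ R\notin[\tau hN_1/2,\,2hN_1/\tau]\}\le2e^{-ch^2}.$$

If $c_2$ is small enough, $\mathcal B$ and (10) imply this last event. Thus $\Pr(\mathcal B)\le4e^{-ch^2}$. For large $C_2$, whp $\mathcal B$ occurs at none of the $O(n^2)$ points of $\mathcal D$ with integer coordinates.

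Consider such a point with $\eta\ge\eta_0$ and $N(z)<Kh$. The function $N$ increases with height, and is at least $k/2$ at height $C_0n$. Let $z^*$ be the first integer point above $z$ with $N(z^*)\ge Kh$. Then $N(z^*)\le4Kh$, so (7) gives

$$|g(z)-g(z^*)|\le CKh\int_{\eta_0}^\infty y^{-2}\,dy\le c_2/2$$

for large $C_1$. This bounds $|g|$ above and below at all integer points of height at least $\eta_0$. The inequality $|g'/g|\le1/\eta$ extends the bounds to the remaining points. □

The next lemma is the converse of the cluster mechanism: without a tight cluster, a typical split has a reasonably large $|w|$.

**Lemma 3.** *On $\mathcal E$, the following statements hold for every $i\le r_1$.*

*(a) $\log\mathrm E_A\exp(c|w|^2)\le C(d+\eta_0)$.*

*(b) Let $1\le M\le(\log n)^3$ and $\eta=\eta_0+C(d+M)$. Let $0<\rho\le\eta$ and $2\le p\le d$. Suppose that no closed interval of length $2\rho$ contains more than $p$ of $\ell_1,\dots,\ell_r$. Then, with $\Pr_A$-probability at least $1-e^{-M}$,*

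$$|w^-|\ge c\,\frac\rho\eta\,\frac{d-p+1}{\sqrt d}\exp\left\{-\frac{C(M+\log d)}{d-p+1}\right\}.$$

**Proof.** For $\eta_0\le\eta\le C_0n$, let $\mathcal G$ be the grid of points $\xi+\mathrm i\eta$ with $\xi=\ell_{i+d},\ell_{i+d}+\eta,\dots$ and $\xi\le\ell_i$. It lies in $\mathcal D$. By (1), it always contains a point with $|\xi-\mu_i|\le\eta$.

On $\mathcal E$, (7) gives $F(z)^2\le2N(\xi+\mathrm i\Delta)/\Delta^2\le C/\Delta$ at each grid point. The nearest positive eigenvalue is one of at most $d+1$ values $\ell_j$, and $\Delta\ge(\eta+|\xi-\ell_j|)/2$ for that value. Summing (9) over the grid therefore involves at most $2(d+1)$ geometric series. We obtain

$$\Pr\nolimits_A\Big\{\max_{z\in\mathcal G}\|T(z)-g(z)I\|>c_1/2\Big\}\le C^de^{-c\eta}. \tag{11}$$

Outside this event, $\|T\|$ and $\|T^{-1}\|$ are at most $C$ throughout $\mathcal G$.

(a) At a grid point with $|\xi-\mu_i|\le\eta$, (8) gives $|w|^2\le2\eta\|T^{-1}\|$. Also, $|w|^2\le\ell_1\le C_0n$ always. Hence $\Pr_A(|w|^2>C\eta)\le e^{-c\eta}$ for all $\eta\ge C(d+\eta_0)$, which proves (a).

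(b) For the stated $\eta$, the bound in (11) is at most $e^{-M}/4$. Work outside that event, and choose $z\in\mathcal G$ with $|\xi-\mu_i|\le\eta$.

Let $P$ project on the eigenvectors of $A$ with eigenvalues within $\rho$ of $\mu_i$. These eigenvalues are positive. Put $f(x)=1\{|x-\mu_i|>\rho\}/(x-\mu_i)$. By (1),

$$(I-P)v_i=f(A)Zw,\qquad Z'Pv_i=\{I-Z'f(A)Z\}w .$$

Considering separately $|x-\mu_i|\le2\eta$ and $|x-\mu_i|>2\eta$ shows that

$$|f(x)|\le\frac{C\eta}{\rho}\frac1{|x-z|},\qquad
\Big|f(x)-\operatorname{Re}\frac1{x-z}\Big|\le\frac{C\eta}{\rho}\operatorname{Im}\frac1{x-z}.$$

Since $Z'\operatorname{Im}(A-z)^{-1}Z=-\operatorname{Im}T$ and $\|T\|\le C$, it follows that

$$|(I-P)v_i|\le\frac{C\eta}{\rho}\frac{|w|}{\sqrt\eta},\qquad |Z'Pv_i|\le\frac{C\eta}{\rho}|w|. \tag{12}$$

The ranks selected by $P$ form a run of length at most $p$. If nonempty, the run meets $[i,i+d]$. It is therefore contained in one of at most $3d+1$ windows of $p$ consecutive ranks, and these windows do not depend on $Z$.

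Choose $t$ with $(3d+1)t^{d-p+1}=e^{-M}/4$. By (3) and (G2), except with probability $e^{-M}/2$, all these windows satisfy

$$s_{\min}(Z_{\mathcal I})\ge\sigma:=ct(d-p+1)/\sqrt d.$$

Then $|Z'Pv_i|\ge\sigma|Pv_i|$. Since $\sigma\le\sqrt\eta$ and $|v_i|=1$, (12) gives $|w|\ge c\rho\sigma/\eta$.

Finally, the law of $Z$ given $A$ is invariant under rotations on the right, and these leave $v_i$ unchanged. Thus $|w^-|^2/|w|^2$ has the $\mathrm{Beta}((d-1)/2,1/2)$ law. Its probability of being at most $\epsilon$ is at most $(C\epsilon)^{(d-1)/2}$. So $|w^-|\ge ce^{-M/(d-1)}|w|$, except with probability $e^{-M}/4$. Combining the bounds, and using $d-1\ge d-p+1$, proves (b). □

For the threshold we also need a cluster bound without logarithmic losses.

**Lemma 4.** *If $2\le h\le(\log n)^2$, then whp $\rho_{4h}>ch\,n^{-1/h^2}$.*

**Proof.** Fix $i$, and suppose that $\mathcal E_0$ holds and $\ell_i-\ell_{i+4h-1}\le\rho$. Take an auxiliary split of size $h$. By interlacing, the $3h$ eigenvalues $\mu_i,\dots,\mu_{i+3h-1}$ lie in this cluster. By (3), (4) and (G2), with $\Pr_A$-probability at least $1/2$,

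$$\sum_{j=i}^{i+3h-1}|Z'v_j|^2\le C\rho^2 .$$

Given $A-ZZ'$, the left side is the squared length of a Gaussian vector of dimension $3h^2$ with variance matrix at least $\tau I$. Bounding its density and using the volume of a ball shows that this event has probability at most $(C\rho/h)^{3h^2}$. The original event therefore has probability at most twice this. Take $\rho=ch\,n^{-1/h^2}$ and sum over $i$. □

### Proofs of the propositions

**Proof of Proposition 1.** Condition on the retained observations, and write $w_i^-$ for the vector $w^-$ at rank $i\le r_1$. These vectors are jointly centred Gaussian, with variance matrix between $\tau I$ and $I/\tau$. Thus $\Pr(|w_i^-|^2\le\epsilon d)\le(C\epsilon)^{(d-1)/2}$. A union bound, together with (G3), gives whp

$$\min_i\widetilde\lambda_i\ge c(n\log n)^{-2/(d-1)},\qquad \max_i\widetilde\lambda_i\le C(1+d^{-1}\log n).$$

For the other direction, write $w_i^-=\zeta_i+\sqrt\tau\gamma_i$. Here the $\gamma_i$ are independent standard Gaussian vectors, independent of the Gaussian family $(\zeta_i)$. By Chebyshev's inequality, whp $\sum_i|\zeta_i|^2\le2r_1d/\tau$. At least half of the $\zeta_i$ then satisfy $|\zeta_i|^2\le4d/\tau$.

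Given $(\zeta_i)$, the corresponding events $|w_i^-|^2\le\epsilon d$ are independent. For $\epsilon\le1$, each has probability at least $(c\epsilon)^{(d-1)/2}$. Choose $\epsilon$ to make this equal to $(\log n)/n$; if that requires $\epsilon>1$, use (2) instead. We obtain whp

$$\min_i\widetilde\lambda_i\le C(n^{-1}\log n)^{2/(d-1)} .$$

Since (2) also gives $\max_i\widetilde\lambda_i\ge c$, both assertions follow. □

**Proof of Proposition 2.** Write $\alpha=\alpha_p$. The Jacobian of the singular value decomposition shows that the positive eigenvalues of $A$ have density proportional to

$$\prod_{a<b}|x_a-x_b|\,e^{-V(x)},\qquad
e^{-V(x)}=\prod_ax_a^{(|k-\nu|-1)/2}\int\exp\Big(-\frac12\sum_ax_aq_a'\Sigma^{-1}q_a\Big)dq ,$$

where $(q_1,\dots,q_r)$ is a uniform orthonormal frame in $\mathbb R^k$. The function $V$ is symmetric, and $|\partial V/\partial x_a|\le C$ whenever $x_a\ge n/C_0$.

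*Upper bound.* Use every $(p+1)$th ordered eigenvalue as a separator, leaving blocks of $p$ eigenvalues between separators. Condition on the separators, which whp lie in $[n/C_0,C_0n]$. At least $cn/p$ blocks then have separators at distance at most $Cp$.

For one such block, condition also on all eigenvalues outside it. Contract the block about its mean by the map $x_a\mapsto\bar x+\epsilon(x_a-\bar x)$, where $0<\epsilon\le1$. This has three effects.

- The Jacobian and the differences within the block together contribute $\epsilon^{p-1}\epsilon^{p(p-1)/2}=\epsilon^\alpha$.
- For each outside eigenvalue $y$, the product $\prod_a|x_a-y|$ does not decrease, because $\log|x-y|$ is concave between the separators.
- The function $V$ changes by at most $Cp^2\le C\alpha$.

The conditional probability that the block has width at most $C\epsilon p$ is therefore at least $(c\epsilon)^\alpha$. This bound holds given all the other blocks. By successive conditioning, the probability that no block is this narrow is at most $\exp\{-c(n/p)(c\epsilon)^\alpha\}$.

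Choose $(c\epsilon)^\alpha=p(\log n)/n$ and note that $p^{1/\alpha}\le C$. If this choice requires $\epsilon>1$, the asserted bound already follows from the distance between separators.

*Lower bound.* Label the eigenvalues in random order. Cover $[n/C_0,C_0n]$ by $O(n)$ intervals $\mathcal U=[\xi,\xi+1]$, with left endpoints in that range and spaced by $1/2$. Fix $\mathcal U$ and $p$ labels. Write $x$ for their eigenvalues and $y$ for the others.

Put $L=C\eta_0$. Call $y$ regular if at most $L$ of its elements lie within $2\eta_0$ of $\xi$, and

$$\sup_{t\in\mathcal U}\Big|\sum_{|y_j-\xi|>2\eta_0}\frac1{y_j-t}\Big|\le C .$$

If $\mathcal E$ holds and $x\in\mathcal U^p$, then $y$ is regular. Indeed, for $z=\xi+\mathrm i\eta_0$, (7) gives $N(z)\le C\eta_0$, which bounds the count. The displayed sum differs by at most $CN(z)/\eta_0$ from

$$\sum_{j\le r}(\ell_j-z)^{-1}=\{\nu(1-g(z))-r\}/z ,$$

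and this is bounded because $|z|\ge cn$.

Given a regular $y$, the density of $x$ on $\mathcal U^p$ is, within factors $C^{\pm p}$, proportional to

$$\prod_{a<b}|x_a-x_b|\prod_a|Q(x_a)| ,$$

where $Q$ is the polynomial whose zeros are the at most $L$ nearby $y_j$. Markov's polynomial inequality gives $\max_{\mathcal U}|Q'|\le2L^2\max_{\mathcal U}|Q|$. Hence $|Q|$ is at least half its maximum on a subinterval of length $1/(4L^2)$.

The integral of $\prod_{a<b}|x_a-x_b|$ over $[t,t+\delta]^p$ is $\delta^{\alpha+1}$ times a number depending only on $p$. For $\rho\le1/2$, the points of $\mathcal U^p$ of width at most $\rho$ are covered by at most $2/\rho$ such cubes of side $2\rho$. Comparing the integrals gives

$$\Pr(x\in\mathcal U^p,\ \operatorname{width}(x)\le\rho\mid y)\le(C\rho L^3)^\alpha\Pr(x\in\mathcal U^p\mid y).$$

In any configuration, at most $(L+p)^p$ sets of labels have both $x\in\mathcal U^p$ and $y$ regular. Summing over labels and intervals, and using $p\le\alpha$, gives

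$$\Pr(\mathcal E,\ \rho_p\le\rho)\le Cn\{C\rho L^3(L+p)\}^\alpha .$$

This tends to zero for $\rho=n^{-1/\alpha}(\log n)^{-C'}$ with $C'$ large. □

**Proof of Proposition 3.** Put $\alpha=d(d+3)/2$.

*Lower bound.* By Proposition 2, whp $\mathcal E_0$ holds and there is an index $i\le r-d$, determined by $A$, such that

$$\ell_i-\ell_{i+d}\le\rho:=Cd(n^{-1}\log n)^{1/\alpha}.$$

Apply (3), (4) and (G2) to these $d+1$ ranks. They give

$$\Pr\nolimits_A(|w|^2>y)\le Cd\rho^2/y+2e^{-\nu/2}.$$

Integrating up to $C_0n$ yields $\mathrm E_A|w|^2\le Cd\rho^2\log n$. Every split has the same conditional law, so $\mathrm E_A\widetilde\lambda_i\le C\rho^2\log n$ for any $S$. By Markov's inequality, whp $\widetilde\lambda_i\le C\rho^2(\log n)^2$. Together with (2), this proves the lower bound.

*Upper bound.* Use Lemma 3(a) in (5), with $\psi=c|w|^2$, and take a union bound over ranks. For any $S$, this gives whp

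$$\max_i\widetilde\lambda_i\le C\left(1+\frac{\sqrt{\log n}}d+\frac{\log n}{dS_*}\right). \tag{13}$$

By Proposition 2, the hypothesis of Lemma 3(b) holds whp with $p=d$ and $\rho=n^{-1/\alpha}(\log n)^{-C}$. Since $S_*=\log k$, we may take $M$ to be a large constant in Lemmas 1 and 3(b). Thus whp, for every $i\le r_1$, at least half of the splits have

$$|w^-|\ge n^{-1/\alpha}(\log n)^{-C}.$$

Hence $\min_i\widetilde\lambda_i\ge n^{-2/\alpha}(\log n)^{-C}$. Combining this with (13) completes the proof. □

**Proof of Proposition 4.** For part 1, subscripts indicate constants that may also depend on $\theta$. The hypothesis gives

$$d\to\infty,\qquad\eta_0\le C_\theta d,\qquad(\log n)/S_*\le C_\theta d .$$

Hence (13) bounds the largest eigenvalue by $C_\theta$.

Take $h=\lfloor d/16\rfloor$ and $p=4h$. By Lemma 4, the hypothesis of Lemma 3(b) holds whp with $\rho=c_\theta d$. Take $M=C_\theta d$, large enough for Lemma 1. Then $\eta\le C_\theta d$ and $d-p+1\ge3d/4$, so Lemma 3(b) gives $|w^-|^2\ge c_\theta d$ with conditional probability at least $1-e^{-M}$. By Lemma 1 and a union bound, whp this holds for at least half of the splits at every rank $i\le r_1$. Thus $\min_i\widetilde\lambda_i\ge c_\theta$.

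For part 2, apply Proposition 2 with $p=2d+1$, for which $\alpha_p=d(2d+3)$. Whp there is a cluster of $p$ eigenvalues, starting at a rank $i$ determined by $A$, of width at most

$$\rho=Cd(n^{-1}\log n)^{1/\alpha_p}.$$

For a $(2d+1)\times d$ standard Gaussian matrix, (G2) gives $\mathrm E s_{\min}^{-2}\le C/d$. By (3), (4) and $|w|^2\le C_0n$,

$$\mathrm E_A\widetilde\lambda_i\le\frac{C\rho^2}{d^2}+Cne^{-\nu/2}\le C\left(\frac{\log n}n\right)^{2/(d(2d+3))}.$$

The right side tends to zero when $d=o(\sqrt{\log k})$, whatever $S$ is. Markov's inequality and (2) prove part 2. The final assertion follows from part 1 and from part 2 applied along subsequences. □
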